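# The Price of Hierarchy in MAD-Bayes Mixture Models: A Tight Approximation Scheme at Every Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Under cluster separation, the exemplar-based objectives of the Dirichlet Process (DP) and Hierarchical DP (HDP) mixtures are solved by the same kind of convex program. We ask what the hierarchy costs computationally when separation is dropped, and determine this cost for data of fixed dimension $p$. We give a deterministic $(1+\epsilon)$-approximation in time $2^{2^{O(p/\epsilon+p^2)}}n^{O(1)}$ for hierarchies of arbitrary depth. Earlier guarantees, for metric losses, were constant factors. We then show that, under the Exponential Time Hypothesis, the factor $2^{2^{\Omega(p/\epsilon)}}$ is necessary already with two levels, in every dimension including $p=1$. The flat DP objective needs only a single exponential. Thus the second level of the hierarchy costs a full exponential in the accuracy, and further levels change at most a constant in the top exponent.

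## 1. Introduction

Small-variance asymptotics turn inference in DP and HDP mixtures into clustering with a penalty for each cluster used (Kulis & Jordan, 2012). Yen et al. (2015) restricted the centers to exemplars and gave convex relaxations of both objectives. In their treatment the two models behave alike: one algorithm solves both relaxations, and one dual certificate proves both exact on separated clusters. Related recovery results for flat clustering also require separation (Nellore & Ward, 2013; Del Pia & Ma, 2021). It is natural to ask whether the likeness survives on arbitrary data.

For the flat objective, low dimension is a well understood substitute for separation. On the line, the problem is polynomially solvable and its relaxation has an integer optimum (Kolen & Tamir, 1990). In doubling dimension $p$, a $(1+\epsilon)$-approximation takes time $2^{(1/\epsilon)^{O(p^2)}}n^{O(1)}$ (Cohen-Addad et al., 2021). The nearly tight bounds for Euclidean k-means and k-median are likewise single exponentials in a power of $1/\epsilon$ (Cohen-Addad et al., 2026).

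Much less is known about the hierarchical objective. For metric losses it is a facility location problem with service installation costs. Shmoys et al. (2004) obtain ratio $2.391$ for two levels, and Svitkina & Tardos (2010) obtain $4.237+\epsilon$ for any depth. We know of no earlier approximation scheme in fixed dimension. The usual geometric dynamic programs do not apply directly, because their state would have to record the centers used by every data set. On the line, the two-level problem resembles joint replenishment, which is NP-hard (Arkin et al., 1989) but has one-sided linear losses.

In this paper, we give an approximation scheme whose running time is polynomial in the depth and in the number of data sets. We also prove that its doubly exponential dependence on $1/\epsilon$ is optimal under the Exponential Time Hypothesis (ETH). Both results cover exemplars as well as free centers, and distances as well as squared distances.

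Section 2 sets up the objectives, and Section 3 states the guarantees. Section 4 describes the algorithm, and Section 5 discusses its limits. The proofs are in the appendices.

## 2. Exemplar-Based Hierarchical Objectives

We are given samples $x_1,\dots,x_N$, a candidate set $\mathcal E$, a metric $d$ and an exponent $q\in\{1,2\}$. An *assignment* is a map $\sigma:[N]\to\mathcal E$. The instance has *dimension $p$*, for an integer $p\ge1$, in either of two cases:

- The space is Euclidean $\mathbb R^p$, and $\mathcal E$ is finite or all of $\mathbb R^p$.
- The space is a finite metric in which every ball is covered by $2^p$ balls of half the radius.

We write $n$ for the input size.

### 2.1. HDP Mixture

The samples are divided into data sets $\mathcal T_1,\dots,\mathcal T_D$, and the objective is

$$\sum_{i=1}^N d(x_i,\sigma(i))^q+\theta\sum_{g=1}^D|\sigma(\mathcal T_g)|+\lambda\,|\sigma([N])|. \tag{1}$$

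The choice $\theta=0$ gives the DP mixture. The choice $\mathcal E=\mathbb R^p$, $q=2$ gives HDP-means. The choice $\mathcal E=\{x_j\}$ gives the exemplar-based problem, which Yen et al. (2015) relax to

$$\min_{W\ge0,\;W\mathbf 1=\mathbf 1}\ \sum_{i,j}d(x_i,x_j)^q w_{ij}+\theta\sum_{g,j}\max_{i\in\mathcal T_g}w_{ij}+\lambda\sum_j\max_i w_{ij}. \tag{2}$$

### 2.2. Hierarchies of Arbitrary Depth

Data sets may themselves come in groups. Let each sample sit at a node of a rooted tree. Let $\mathcal T_v$ be the set of samples at or below node $v$, and let $\theta_v\ge0$ be the penalty of $v$. The objective is

$$F(\sigma)=\sum_{i=1}^N d(x_i,\sigma(i))^q+\operatorname{pen}(\sigma),\qquad \operatorname{pen}(\sigma)=\sum_v\theta_v\,|\sigma(\mathcal T_v)|. \tag{3}$$

A star gives (1). For $q=1$, (3) is the hierarchical facility location problem of Svitkina & Tardos (2010). The tree need not bear any relation to the geometry.

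## 3. Approximation Guarantee

**Theorem 1.** *For every $\epsilon\in(0,1]$ and every instance of (3) of dimension $p$, Algorithm 1 deterministically finds an assignment of cost at most $(1+\epsilon)\mathrm{OPT}$ in time*
$$2^{2^{O(p/\epsilon+p^2)}}\,n^{O(1)}.$$
*The implied constants are absolute. In particular, they do not depend on the tree.*

The second exponential cannot be removed, even for a star.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Fix $p\ge1$ and $q\in\{1,2\}$, and consider (1) in Euclidean $\mathbb R^p$, with either $\mathcal E=\{x_j\}$ or $\mathcal E=\mathbb R^p$.*

*(a) It is NP-hard to approximate the optimal value within a factor $1+cp/\log_2N$.*

*(b) Under ETH, no algorithm, given $\epsilon$, approximates the optimal value within a factor $1+\epsilon$ in time $2^{2^{cp/\epsilon}}n^{O(1)}$.*

For $\epsilon\le1/p$, the term $p^2$ in Theorem 1 is absorbed and the bounds meet.

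**Corollary 1.** *Assume ETH and fix $p$. As $\epsilon\to0$, the optimal dependence on $\epsilon$ of an approximation scheme with running time $f(\epsilon)n^{O(1)}$ is $f(\epsilon)=2^{2^{\Theta(p/\epsilon)}}$. This holds for two levels and for unbounded depth.*

The reason for the double exponential is that one data set, of total cost $O(k)$, can link the decisions at two sites that lie $2^k$ apart. At accuracy $\epsilon\approx1/k$, such links can realize an arbitrary sparse graph on about $2^{pk}$ sites. Theorem 1 shows that links across many more scales can be cut at negligible cost.

The same construction separates the two convex programs of Yen et al. (2015). Recall that for $\theta=0$ the relaxation is always exact on the line.

**Proposition 1.** *For each $q\in\{1,2\}$, there is an instance on the line where the value of (2) is strictly smaller than the optimum of (1).*

## 4. Algorithm

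The algorithm repeatedly improves a current assignment $A$. It uses $A$ to give each sample a length scale, and then builds a new assignment from fine scales to coarse ones.

For $U\subseteq[N]$, let $\operatorname{span}(U)=\{v:\mathcal T_v\cap U\ne\emptyset\}$. This set is closed under taking ancestors. A sample whose path to the root has zero total penalty can be sent to its nearest candidate and removed, so we assume there is none.

**Attaching a sample.** Let $U$ be a set of samples that already have centers. To *attach* $i$ to $U$, give $i$ the center of a member of $U$ whose common ancestor with $i$ is deepest. If $U$ is empty, use a specified default center. In both cases

$$\text{the penalty grows by at most}\ \sum_{v\in\operatorname{span}(\{i\})\setminus\operatorname{span}(U)}\theta_v. \tag{4}$$

Indeed, every node of $\operatorname{span}(\{i\})\cap\operatorname{span}(U)$ lies on the root path of the chosen member. So the centers of $U$, however many, can be shared as cheaply as a single center.

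**Radii.** Treat each cluster $C=A^{-1}(a)$ separately. Give each $i\in C$ the initial level $d(x_i,a)^q$. Visit the nodes of $\operatorname{span}(C)$, children before parents. At $v$, replace each level in $C\cap\mathcal T_v$ by its maximum with a common threshold, chosen so that the total increase is $\theta_v$. Define $r_i$ so that $r_i^q$ is the final level of $i$. By the assumption above, $r_i>0$.

**Bands.** Let $L=\lceil4000/\epsilon\rceil$ and $\Lambda=8^pL$. Given $u\in\{0,\dots,L-1\}$, let $\ell_i$ be the largest number of the form $2^{u+Lb}$, $b\in\mathbb Z$, that is at most $r_i$. Put $R_i=2^L\ell_i$, so that $\ell_i\le r_i<R_i$. A *band* consists of all samples with the same pair $(\ell,R)$. Every sample $j$ in a lower band has $R_j\le\ell$.

**Blocks and cells.** In a band, let $\rho=7\Lambda R$. Choose an ordered maximal set of its samples with pairwise distances greater than $\rho$, and call them *pivots*. Given $z\in\{0,\dots,\Lambda-1\}$, put each sample in the *block* of the first pivot within distance $\rho+7Rz$.

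Also partition $\mathcal E$ into *cells* of diameter at most $\ell$. For finite $\mathcal E$, use the Voronoi cells of a maximal subset with pairwise distances greater than $\ell/2$. For $\mathcal E=\mathbb R^p$, use grid cubes of side $\ell/p$. Write $\bar d(x,P)=\sup_{y\in P}d(x,y)$, and call a cell $P$ *admissible* for $i$ if $\bar d(x_i,P)\le4R$. The cell containing $A(i)$ is admissible.

**Subproblem.** Suppose the lower bands have been assigned, and let $G_P$ be the set of their samples whose centers lie in $P$. For each block $Q$, choose admissible cells $\pi(i)$ minimizing

$$\sum_{i\in Q}\bar d(x_i,\pi(i))^q+\sum_v\theta_v\,\bigl|\{P\in\pi(Q\cap\mathcal T_v):v\notin\operatorname{span}(G_P)\}\bigr|. \tag{5}$$

This is solved exactly by dynamic programming on the tree. For a set $S$ of cells, each admissible for some member of $Q$, let

$$\Phi_v(S)=\theta_v|\{P\in S:v\notin\operatorname{span}(G_P)\}|+\sum_{i\in Q\text{ at }v}\ \min_{\substack{P\in S\\ \text{admissible for }i}}\bar d(x_i,P)^q+\sum_{w\text{ child of }v}\ \min_{S'\subseteq S}\Phi_w(S'),$$

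where an empty minimum is $+\infty$. The optimum of (5) is $\min_S\Phi_{\rm root}(S)$.

> **Algorithm 1** Approximation scheme for (3)
>
> Let $A$ send each sample to its nearest candidate.
>
> **Repeat** $1+\lceil\log_2N\rceil$ times:
>
> 1. Compute the radii from $A$.
> 2. For every pair $(u,z)$, build an assignment $\sigma_{u,z}$, taking the bands in increasing order. In each band:
>    - Solve (5) for every block.
>    - Take the samples $i$ of the band one at a time. Attach $i$ to the set of already assigned samples whose centers lie in $\pi(i)$. The default is any point of $\pi(i)$.
> 3. Replace $A$ by the cheapest $\sigma_{u,z}$.

Several ingredients have precedents. Trying all offsets is the shifting method (Hochbaum & Maass, 1985; Baker, 1994), and the blocks come from standard ball carving (Talwar, 2004). A rough solution guides the decomposition in Cohen-Addad et al. (2021), and clients are layered by average cost in Cohen-Addad et al. (2019). Our radii play the role of those of Mettu & Plaxton (2003), and the leveling computes a lexicographically optimal base in the sense of Fujishige (1980). The new steps are Lemmas 2 and 3 below, which use (4) to separate the scales with a loss independent of the depth.

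## 5. Practical Issues

### 5.1. Role of Separation

Algorithm 1 settles a complexity question and is not meant to be run with these constants. We report no experiments. By Theorem 2(a), unless P = NP, no strengthening of (2) that is solvable in polynomial time is always exact, even on scalar data. For the HDP, low dimension therefore cannot replace an assumption such as separation.

### 5.2. Scope

The hard instances have many data sets and contain repeated samples. The upper bound uses the triangle inequality for $d$, and we make no claim for general Bregman divergences such as the KL divergence.

**Conclusion.** The DP and HDP objectives are equally tractable on separated data. On arbitrary data of fixed dimension, under ETH, they differ by one exponential in the accuracy, and this difference arises already at the second level.

## A. Notation

In Appendix B, $A$ is the assignment at the start of a round, $O$ is an optimal assignment, and $d_i=d(x_i,O(i))$. The increase in the level of sample $i$ at node $v$ is $\beta_{v,i}$. Thus $\sum_v\beta_{v,i}\le r_i^q$, and $\sum_{i\in C}\beta_{v,i}=\theta_v$ for each cluster $C$ of $A$ and each $v\in\operatorname{span}(C)$.

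In Appendices C and D, $\operatorname{vc}(G)$ is the minimum size of a vertex cover of $G$. A point of *weight* $\omega$ has its loss multiplied by $\omega$. The *local cost* of a data set is its loss plus $\theta$ times the number of centers it uses.

## B. Proof of Theorem 1

### B.1. The radii

**Lemma 1.** *We have $d(x_i,A(i))\le r_i$ and $\sum_ir_i^q=F(A)$. If $i$ lies in the cluster $C$ and $\beta_{v,i}>0$, then $r_i=\min_{j\in C\cap\mathcal T_v}r_j$.*

*Proof.* The first two claims hold by construction. If $\beta_{v,i}>0$, then just after the visit to $v$ the level of $i$ is minimal in $C\cap\mathcal T_v$. A node visited later either shares no sample with $v$ or is an ancestor of $v$. An ancestor applies the same nondecreasing function to all levels in $C\cap\mathcal T_v$, which preserves minimality. □

### B.2. Bringing every sample close to its center

Fix $u$. Call $i$ *far* if $d_i>R_i$, and *near* otherwise.

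**Lemma 2.** *There is an assignment $\tau$ that agrees with $O$ on the near samples and satisfies*
$$d(x_i,\tau(i))\le R_i+2r_i\ \text{ for all }i,\qquad \operatorname{pen}(\tau)\le\operatorname{pen}(O)+\sum_{i\text{ far}}r_i^q.$$

*Proof.* Start from $O$ restricted to the near samples. Order each cluster $C=A^{-1}(a)$ by increasing radius, with near samples first among ties. In this order, attach each far sample to the set of its predecessors in $C$, with default $a$.

We claim that $d(\tau(i),a)\le R_i+r_i$ for all $i\in C$. For a near sample this follows from the triangle inequality. A far sample receives either $a$ or the center of a predecessor $j$. In the latter case $r_j\le r_i$ and $R_j\le R_i$, so the claim follows by induction. Adding $d(x_i,a)\le r_i$ gives the distance bound.

By (4), the insertions in $C$ pay for a node $v$ at most once, and only if the first member of $C\cap\mathcal T_v$ is far. In that case, by the tie-breaking rule, all members of minimum radius in $C\cap\mathcal T_v$ are far. Lemma 1 then gives $\theta_v=\sum_{i\in C\text{ far}}\beta_{v,i}$. Summing over $C$ and $v$ proves the penalty bound. □

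### B.3. Separating the bands and blocks

**Lemma 3.** *Fix $u$, and let $\tau$ be any assignment with $d(x_i,\tau(i))\le3R_i$ for all $i$. Then*
$$\frac1\Lambda\sum_zF(\sigma_{u,z})\le\sum_i\bigl(d(x_i,\tau(i))+8\ell_i\bigr)^q+\Bigl(1+\frac1L\Bigr)\operatorname{pen}(\tau).$$

*Proof.* Fix $z$ and write $\sigma=\sigma_{u,z}$. Since $\sigma(i)\in\pi(i)$, we have

$$d(x_i,\sigma(i))\le\bar d(x_i,\pi(i))\le4R_i. \tag{6}$$

By (4), the insertions of one band into a cell $P$ pay for a node $v$ at most once. They do so only if $v\notin\operatorname{span}(G_P)$ and some sample of $\mathcal T_v$ in the band chose $P$. Hence $F(\sigma)$ is at most the sum of the optimal values of (5) over all bands and blocks. We bound these values using feasible choices $\pi'$ derived from $\tau$.

*Construction.* Fix a band $(\ell,R)$. For a center $y$ of $\tau$, let $V_y$ be the span of the lower-band samples that $\tau$ sends to $y$. For each $v\in V_y$, fix one such sample $j(y,v)\in\mathcal T_v$.

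Let $i$ be in the band, and let $y=\tau(i)$. If $V_y$ is empty, put $y_i=y$. Otherwise let $v(i)$ be the deepest node of $V_y$ on the root path of $i$, and put $y_i=\sigma(j(y,v(i)))$. Let $\pi'(i)$ be the cell containing $y_i$.

*Loss.* Every lower-band sample $j$ has $d(\tau(j),\sigma(j))\le7R_j\le7\ell$, by the hypothesis and (6). Thus $d(y_i,y)\le7\ell$, and
$$\bar d(x_i,\pi'(i))\le d(x_i,\tau(i))+8\ell\le4R.$$
So $\pi'(i)$ is admissible, and the loss terms obey the stated bound.

*Penalty.* Suppose that (5), evaluated at $\pi'$ in block $Q$, pays $\theta_w$ for the cell $P$. Pick $i\in Q\cap\mathcal T_w$ with $\pi'(i)=P$, and let $y=\tau(i)$. Charge the payment to the triple $(Q,w,y)$.

We have $w\notin V_y$. Otherwise $w$ would be $v(i)$ or one of its ancestors, so $j(y,v(i))\in\mathcal T_w\cap G_P$ and no payment would be due.

It follows that all samples of the band in $\mathcal T_w\cap\tau^{-1}(y)$ receive the same cell. This is immediate if $V_y$ is empty. Otherwise they all have the same $v(i)$, namely the deepest ancestor of $w$ in $V_y$. Each triple is therefore charged at most once.

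The pair $(w,y)$ contributes $\theta_w$ to $\operatorname{pen}(\tau)$. Since $w\notin V_y$, it is charged only in the lowest band that meets $\mathcal T_w\cap\tau^{-1}(y)$, and this band does not depend on $z$. Within that band it is charged at most once per block containing a sample within $3R$ of $y$.

*Counting blocks.* Call a pivot *critical* if its distance to $y$ differs from $\rho+7Rz$ by at most $3R$. The ball of radius $\rho+7Rz$ around any other pivot contains all or none of the samples within $3R$ of $y$. So at most one block with a noncritical pivot meets these samples.

A pivot is critical for at most one value of $z$, and only if it lies within $3\rho$ of $y$. There are at most $8^p$ such pivots, by halving the radius three times or, in $\mathbb R^p$, by comparing volumes. Averaged over $z$, the number of blocks is at most $1+8^p/\Lambda=1+1/L$. □

### B.4. Convergence

Let $\eta_i=\max\{r_i/R_i,\ \ell_i/r_i\}\le1$. As $u$ varies, $\ell_i$ runs over the $L$ largest powers of two not exceeding $r_i$, and $R_i$ runs over the next $L$ powers. Summing two geometric series shows that the average of $\eta_i$ over $u$ is at most $4/L$.

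Let $b_i=\max\{d_i,r_i\}$. It does not depend on $u$, and $\sum_ib_i^q\le\mathrm{OPT}+F(A)\le2F(A)$.

Take $\tau$ from Lemma 2. It satisfies the hypothesis of Lemma 3. A far sample has $r_i\le\eta_iR_i\le\eta_id_i$. Hence it satisfies $r_i^q\le\eta_ib_i^q$ and $d(x_i,\tau(i))\le d_i+2\eta_ib_i$. The last inequality also holds for near samples, and $\ell_i\le\eta_ib_i$ always. Therefore
$$\bigl(d(x_i,\tau(i))+8\ell_i\bigr)^q\le(d_i+10\eta_ib_i)^q\le d_i^q+120\,\eta_ib_i^q.$$
Lemmas 2 and 3 now give
$$\frac1\Lambda\sum_zF(\sigma_{u,z})\le\Bigl(1+\frac1L\Bigr)\mathrm{OPT}+122\sum_i\eta_ib_i^q.$$
Averaging over $u$, we obtain

$$\min_{u,z}F(\sigma_{u,z})\le\mathrm{OPT}+\frac{977}{L}F(A)\le\mathrm{OPT}+\frac\epsilon4F(A). \tag{7}$$

The initial assignment has no more loss than $O$ and at most $N$ times its penalty, so it costs at most $N\cdot\mathrm{OPT}$. After $t=1+\lceil\log_2N\rceil$ rounds, (7) bounds the approximation ratio by
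$$\frac1{1-\epsilon/4}+\Bigl(\frac\epsilon4\Bigr)^tN\le1+\frac\epsilon3+\frac\epsilon4\le1+\epsilon.$$

### B.5. Running time

Every cell admissible for a member of a block lies within $2\rho$ of the block's pivot. By packing, the number of such cells is at most
$$M=\bigl(O(p\rho/\ell)\bigr)^p=\bigl(O(p\Lambda2^L)\bigr)^p=2^{O(pL+p^2)}.$$
The dynamic program takes time $2^{O(M)}n^{O(1)}$. There are at most $N$ blocks for each of the $L\Lambda$ offsets, and $O(\log N)$ rounds. This gives the stated time.

The last inequality in (7) remains true with $1000$ in place of $977$. This slack absorbs rounding irrational distances upward, by a factor at most $1+1/L$, in the levels and the costs. Exact real arithmetic is therefore not needed. □

## C. Proof of Theorem 2

We use the quasi-linear PCP theorem (Dinur, 2007; Ben-Sasson & Sudan, 2008), followed by the linear-size reductions to bounded-degree vertex cover (Papadimitriou & Yannakakis, 1991). Together they give the following.

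**Fact.** *There are a constant $\gamma\in(0,1]$ and a polynomial-time map with the following property. A 3-CNF formula with $\nu$ clauses is mapped to a graph $G$ with $m\le\nu(\log\nu)^{O(1)}$ edges and no isolated vertex, and an integer $s\le m$. If the formula is satisfiable then $\operatorname{vc}(G)\le s$. Otherwise $\operatorname{vc}(G)\ge s+\gamma m$.*

Under ETH, satisfiability cannot be decided in time $2^{o(\nu)}$ (Impagliazzo et al., 2001). So the two cases cannot be distinguished in time $2^{\sqrt m}\nu^{O(1)}$.

### C.1. The wire

Chains of points with two optimal pairings are familiar from planar hardness proofs (Megiddo & Supowit, 1984; Mahajan et al., 2012). Our chains have geometrically growing gaps, so their cost is logarithmic in their length. Each chain will be its own data set, so chains may overlap freely.

We use $\lambda=1/4$ and the following constants.

| $q$ | $\alpha$ | $\theta$ | $\xi_0$ | $\omega_0$ | $\mu$ |
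|---|---|---|---|---|---|
| 1 | 11 | 12 | 9/10 | 20 | 1 |
| 2 | 5 | 6 | 1/2 | 4 | 6/5 |

For $k\ge3$, the *wire of order $k$* has $2k+1$ points on a line in $\mathbb R^p$, with positions $\xi_t$ and weights $\omega_t$. For $1\le t\le k$, set $\xi_t=2^t$ and $\omega_t=20\cdot2^{-qt}$. The right half is the mirror image: $\xi_{2k-t}=2^{k+1}-\xi_t$ and $\omega_{2k-t}=\omega_t$.

Give the two end points the budgets $\alpha_0=\alpha_{2k}=\theta$, and all other points the budget $\alpha_t=\alpha$. The total budget is $B_k=(2k+1)\alpha+2$. Define
$$g_t(y)=\omega_t\|y-\xi_t\|^q-\alpha_t.$$

For $1\le t<k$, the pair $\{t,t+1\}$ has best center $\mu2^t$, with loss $10$ if $q=1$ and $4$ if $q=2$. The pair $\{0,1\}$ has best center $9/10$ with loss $11$ if $q=1$, and best center $4/3$ with loss $5$ if $q=2$. Together with symmetry, this gives

$$\min_y\,[g_t(y)+g_{t+1}(y)]=-\theta\qquad(0\le t<2k). \tag{8}$$

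The *left solution* has clusters $\{0\},\{1,2\},\dots,\{2k-1,2k\}$, each with its best center. The *right solution* is its mirror image. By (8), both have local cost $B_k$.

The *ports* are the point $2\mu$, which is the center of $\{1,2\}$, and its mirror image. Each of the two solutions uses only the port on its own side. Call their other centers *inner*. There are at most $2k$ inner centers, and each is at distance at least $16/15$ from both ports.

**Lemma 4.** *Every assignment of the wire to centers in $\mathbb R^p$ has local cost at least $B_k$. If its local cost is less than $B_k+1/4$, then it uses a center at distance less than $1/3$ from a port.*

*Proof.* The local cost minus $B_k$ is the sum, over clusters $C$ with center $y$, of the *slack* $\theta+\sum_{t\in C}g_t(y)$.

The set $J_t=\{y:g_t(y)<1/4\}$ is an open ball centered on the line. For $1\le t\le k$, its trace on the line is contained in $(\frac7{16}2^t,\frac{25}{16}2^t)$. The trace of $J_0$ is contained in $(-\infty,7/4)$. In particular, for $t<k$ the trace lies to the left of the midpoint $2^k$. By these bounds and symmetry, $J_t\cap J_{t'}=\emptyset$ whenever $|t-t'|\ge2$.

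So at most two members of $C$ have $g_t(y)<1/4$, and if there are two they are adjacent. Their terms sum to at least $-\theta$, by (8) and $g_t\ge-\theta$. Every slack is therefore nonnegative, and it is at least $1/4$ unless $C$ is a singleton or an adjacent pair. A singleton other than an end point has slack at least $\theta-\alpha=1$.

Suppose the total slack is below $1/4$. The number of points is odd, so exactly one end point is a singleton, and the pairs are then forced. By symmetry, assume that $\{1,2\}$ is a cluster. If its center is at distance $r$ from the port, its slack is $25r^2/4$ for $q=2$. For $q=1$ it is at least $5r$, by the triangle inequality. In both cases $r<1/3$. □

### C.2. The weighted instance

Let $\Delta\ge12$ be an integer. Place the vertices of $G$ at distinct points of the grid $\Delta\cdot\{1,\dots,\lceil(2m)^{1/p}\rceil\}^p$.

*Wires.* For an edge $e=ab$, let $k_e$ be the largest integer with $2^{k_e+1}-4\mu\le\|a-b\|$. Then $k_e\ge3$, and $h=\|a-b\|/(2^{k_e+1}-4\mu)$ lies in $[1,3)$. Stretch a wire of order $k_e$ by $h$, divide its weights by $h^q$, and place it with its ports at $a$ and $b$. This is one data set. Local costs are unchanged, so Lemma 4 holds with distance $1$ in place of $1/3$. From now on, $k=\max_ek_e$.

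*Anchors.* If an inner center lies at distance less than $16/15$ from a vertex $a'$, move it to $a'+\frac{16}{15}(1,0,\dots,0)$. The points of the wire stay where they are. Call the distinct resulting locations of all inner centers *anchors*.

The coordinates of the anchors are fractions with denominators at most $60\cdot2^k$. So distinct anchors are at least $\kappa=(60\cdot2^k)^{-2}$ apart. For each anchor, add a data set consisting of one point of weight $\kappa^{-q}$ at that location. Put
$$B=\sum_eB_{k_e}+(\theta+\lambda)\cdot\#\{\text{anchors}\}\le51km.$$

**Lemma 5.** *Every assignment with centers in $\mathbb R^p$ costs at least $B+\operatorname{vc}(G)/4$. For each wire and each of its two ports, some assignment of the wire uses only anchors and that port, and has local cost at most $B_{k_e}+720/\Delta$.*

*Proof.* Consider the open balls of radius $1$ around the vertices and of radius $\kappa/2$ around the anchors. They are pairwise disjoint. Given an assignment, let $U$ be the set of vertices whose ball contains a center. These centers contribute at least $|U|/4$ to the global penalty.

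Each anchor data set pays $\theta$. In addition, either its ball contains a center, which costs $\lambda=1/4$, or its loss is at least $2^{-q}\ge1/4$. By Lemma 4, each wire has local cost at least $B_{k_e}$, and at least $1/4$ more if neither end of $e$ is in $U$. The total is at least
$$B+\tfrac14\bigl(|U|+\#\{\text{edges not covered by }U\}\bigr)\ge B+\tfrac14\operatorname{vc}(G).$$

For the second claim, take the left or right solution and move its inner centers as above. Each moves by less than $3$. A center moves only if it is close to a third vertex, and it is then more than $\Delta-2\ge10$ away from both ports. The center of a cluster containing an end point is within $6$ of a port, so it does not move.

If the center of a pair $\{t,t+1\}$ with $1\le t<k_e$ moves, then $\mu2^th\ge\Delta-2$, and so $2^th\ge\Delta/2$. The pair has total weight at most $30(2^th)^{-q}$. Its loss therefore grows by at most
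$$30\Bigl(\frac3{2^th}\Bigr)^q\le\frac{90}{2^th}.$$
Here we use the triangle inequality for $q=1$, and the fact that the old center is the weighted mean for $q=2$. Summing the geometric series over both halves of the wire gives at most $720/\Delta$. □

### C.3. Removing the weights

Let $Z=100k4^k\Delta$. Replace each point of weight $\omega$ by $\lceil Z\omega\rceil$ coincident samples, and multiply $\theta$ and $\lambda$ by $Z$. Add to each wire one sample at each of its ports. All anchors and vertices are now sample locations. We measure costs in units of $Z$.

The lower bound of Lemma 5 persists. Coincident samples of a data set can all be sent to the nearest of their centers at no extra cost, and reducing weights or deleting samples cannot increase the cost.

For the upper bound, all wire weights are at least $4^{-k}$, and each wire solution in Lemma 5 has loss at most $22k+73\le47k$. Rounding adds at most $47k4^k/Z$. The sample at the used port costs nothing. The sample at the other port is within distance $4$ of the center of the neighboring end pair, so it costs at most $16/Z$. The total increase is at most $1/\Delta$ per wire.

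Let each wire use a port in a minimum vertex cover, and let each anchor serve itself. For either choice of $\mathcal E$, we obtain

$$B+\frac{\operatorname{vc}(G)}4\ \le\ \frac{\mathrm{OPT}}Z\ \le\ B+\frac{\operatorname{vc}(G)}4+\frac{721m}\Delta. \tag{9}$$

### C.4. The gap

Take $\Delta=\lceil6000/\gamma\rceil$ and $Y=B+s/4+\gamma m/8\le52km$. By (9), $\mathrm{OPT}/Z\le Y$ in the satisfiable case, and $\mathrm{OPT}/Z\ge Y+\gamma m/8$ otherwise. The ratio between these bounds is at least $1+\gamma/(416k)$.

We have $2^k\le\Delta\sqrt p\,\lceil(2m)^{1/p}\rceil$. For fixed $p$ and large $m$, this gives $k\le(2/p)\log_2m$. Hence $m\le N\le m^{O(1)}$, and the instance is built in polynomial time. An approximation within $1+\epsilon$, where
$$\epsilon=\frac{\gamma p}{1000\log_2m},$$
distinguishes the two cases.

Set $c=\gamma/2000$. Then $cp/\log_2N\le\epsilon$, which proves (a). Moreover $2^{2^{cp/\epsilon}}=2^{\sqrt m}$, which proves (b). □

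## D. Proof of Proposition 1

Apply the construction of Appendix C with $p=1$, $G$ a triangle and $\Delta=20000$. By (9), $\mathrm{OPT}/Z\ge B+1/2$.

Fix one exemplar at each anchor and each vertex. Let the anchors serve themselves. For each wire, average the assignment matrices of the two solutions from Section C.3. By convexity, the loss and local penalty of that wire in (2) total at most $B_{k_e}+721/\Delta$, in units of $Z$.

Each anchor column has maximum $1$, and each of the three vertex columns has maximum $1/2$. So the value of (2), divided by $Z$, is at most
$$B+\frac38+\frac{2163}{20000}<B+\frac12.$$
□
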